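\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear]{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newcommand{\gi}{G\vert I}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BA}{\mathrm{BR}_A}
\newcommand{\BB}{\mathrm{BR}_B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newenvironment{pf}{\par\noindent\textbf{Proof:} }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\begin{center}
{\Large Uniqueness of equilibrium in Oracle Games:}

\medskip
{\Large necessary and sufficient conditions}

\bigskip
(Claude. Autonomous unpublished manuscript)
\end{center}

\begin{abstract}
In an Oracle Game, one of two players pays for a probability of seeing the other's action. Young and Belmonte gave sufficient conditions for the equilibrium to be unique. We give necessary and sufficient ones, keeping their assumption that the buyer has a single best response to each action. An oracle is called regular if, roughly, its response function is smooth and strictly concave. In every finite game, the equilibrium is unique for all regular oracles if and only if it is unique with no oracle and along the one family $\min(1,\sqrt{kx})$. In nondegenerate games, which are almost all games, this happens exactly when two payoff determinants, one for each player, agree in sign at every equilibrium with a fixed response probability. For these games, a version of the sign condition that involves no equilibria characterizes the uniqueness that survives almost all changes in the costs of the opponent's actions. Finally, for every regular oracle we construct $(3N+4)\times(N+2)$ games with at least $2^N$ equilibria, although the equilibrium is unique at all but finitely many fixed response probabilities.
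\end{abstract}

\section{Introduction}

A player who expects to be watched behaves differently, and this in turn changes what the watching is worth. It is natural to expect the feedback to be negative: closer watching drives the opponent to safer actions, about which there is less to learn. The price of information would then determine how much is bought. But an action that is safer for one player need not be less important to the other, and the same price may support several levels of watching. We ask which games give a single prediction.

Several models allow a player to pay for information about an opponent's choice. In the espionage games of \citet{solan} the purchase is a noisy signal. In the Oracle Games of \citet{young}, a payment $x$ reveals the opponent's action exactly with probability $I(x)$, and reveals nothing otherwise. The simulation games of \citet{kovarik} charge a fixed fee for certain revelation, which with mixed strategies amounts to a linear $I$. For that case, Kova\v{r}\'{\i}k et al.\ show that equilibria move piecewise linearly with the fee and that there can be exponentially many breakpoints. They also describe the equilibria of generic games at small fees. \citet{kovarik2} treat a variant in which only the mixed strategy is revealed.

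The closest earlier result on uniqueness that we know of is Theorem 2 of \citet{young}. It concerns the \emph{cross sections}, which are the games obtained by fixing the probability of response. It asserts uniqueness under three hypotheses: $I$ is strictly concave; each cross section has one equilibrium, except at the \emph{nodes} where an action of the opponent becomes dominated or undominated; and the value of information does not increase with the payment. The theorem has no converse, and the last two hypotheses are checked by solving all the cross sections. As we show by example, it also needs a further condition when there are ties at a node.

We replace it by three exact criteria. Like that theorem, they assume that the buyer has one best response to each action. They are stated for \emph{regular} oracle functions, those with a continuous and strictly increasing marginal cost (Definition \ref{d-regular}).

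Theorem \ref{t-family} needs no nondegeneracy. It says that uniqueness without an oracle, together with uniqueness for all rescalings $I_0(kx)$ of \emph{one} regular function, implies uniqueness for \emph{every} regular function whose range lies in that of $I_0$. Monotonicity of the value of information becomes a conclusion, and strict concavity and smoothness turn out to matter only at finitely many slopes and probabilities.

Theorem \ref{t-sign} applies to nondegenerate games. It reduces uniqueness for all regular oracles to the signs of certain determinants. On these games it contains the theorem of Young and Belmonte, and shows that their hypotheses become necessary once the nodes are replaced by an arbitrary finite set.

Theorem \ref{t-coherent}, also under nondegeneracy, gives a condition on the payoffs that requires no equilibrium to be computed. The condition holds exactly when uniqueness for all regular oracles survives almost every choice of fixed bonuses for the opponent's actions. In the other direction, Theorem \ref{t-many} shows that a regular oracle can create exponentially many equilibria even when all but finitely many cross sections have only one.

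Several of our tools are classical. The paths of Section 3 are of the kind introduced by \citet{lemke}, and their orientation adapts the index of \citet{shapley}. \citet{adsul} find the equilibria of rank-1 games by intersecting a similar family of paths with a hyperplane, and show that there can be exponentially many. Theorem \ref{t-coherent} is in the tradition of the determinant criteria of \citet{samelson} and \citet{robinson} for piecewise linear systems.

We begin with two examples and the definitions, and then describe the set of equilibria of all cross sections. The three criteria follow. The remaining sections evaluate them on several classes of games and construct the games with many equilibria.

\section{Preliminary Considerations}

Let $G$ be an $m\times n$ game with payoffs $a_{ij}$ to the row player A and $b_{ij}$ to the column player B. Throughout, as in \citet{young}, A has a unique best response $\alpha_j$ to each column $j$. In the Oracle Game $\gi$, player A makes a payment $x$ which B does not see, and B chooses a mixed strategy $q$. With probability $\theta=I(x)$, A learns the realized column $j$ and plays $\alpha_j$. Otherwise A plays a mixed strategy $p$. We write $u=(1-\theta)p$.

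The cross section $M_\theta$ is this game with $\theta$ held fixed. The \emph{value of information} is
$$
V(q)=\sum_j a_{\alpha_j j}\,q_j-\max_i\sum_j a_{ij}q_j .
$$
Suppose $I$ is concave and is differentiable at $x$, with $0<\theta<1$. Then a profile is an equilibrium exactly when $(p,q)$ is an equilibrium of $M_\theta$ and $V(q)=1/I'(x)$ (see Proposition \ref{p-eq}).

Both of our examples are \emph{diagonal games}: $a_{jj}=\ell_j>0$, $b_{jj}=-d_j<0$, and all other payoffs are zero. In such a game column $j$ pays B the amount $-d_j(\theta+u_j)$, and $V(q)=\sum_j\ell_jq_j-\max_j\ell_jq_j$.

\subsection{Motivating Example 1}

Take the zero-sum game $\ell=d=(1,2,2)$ with $I(x)=1-e^{-4x}$. For $\theta<\frac12$ the cross section has the equilibrium
$$
u=\left(\tfrac12,\tfrac{1-2\theta}{4},\tfrac{1-2\theta}{4}\right),\qquad q=\left(\tfrac12,\tfrac14,\tfrac14\right),\qquad V=1 .
$$
It is completely mixed and the cross section is zero-sum. Hence every equilibrium solves the same indifference equations, and these have no other solution. For $\frac12<\theta<1$ the first column strictly dominates the others, so the only equilibrium is pure and has $V=0$. Thus $\theta=\frac12$ is a node, and all the hypotheses of Theorem 2 of \citet{young} hold.

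At the node, however, $1/I'=\frac12$, and each of the profiles
$$
u=\left(\tfrac12,0,0\right),\qquad q=\left(\tfrac34,\ t,\ \tfrac14-t\right),\qquad 0\le t\le\tfrac14,
$$
is an equilibrium of $M_{1/2}$ with $V=\frac12$. So $\gi$ has a continuum of equilibria. A uniqueness theorem must therefore control the nodes as well as the intervals between them.

\subsection{Motivating Example 2}

The second example of \citet{young} has $\ell=d=(1,2,4)$. We keep $\ell$ and reverse B's losses, so that $d=(4,2,1)$. The cross sections then have the following equilibria:
$$
\begin{array}{llll}
0\le\theta\le\frac15: & u=\frac17(1-5\theta,\,2-3\theta,\,4+\theta), & q=(\frac47,\frac27,\frac17), & V=\frac87;\\[4pt]
\theta=\frac15: & u=(0,\frac15,\frac35), & q=(1-3t,2t,t), & V=1+t;\\[4pt]
\frac15\le\theta\le\frac12: & u=\frac13(0,\,1-2\theta,\,2-\theta), & q=(0,\frac23,\frac13), & V=\frac43,
\end{array}
$$
where $\frac17\le t\le\frac13$. When B abandons the first column, information becomes \emph{more} valuable. For $I(x)=\min(1,\sqrt{x/3})$ we have $1/I'=6\theta$, and there are three equilibria at $\theta=\frac4{21},\frac15,\frac29$. In Section 5 we trace this to the failure of the single inequality $1/d_1>1/d_2+1/d_3$.

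\subsection{General Definitions}

Put
$$
L_{ij}=a_{\alpha_j j}-a_{ij},\qquad r_j=b_{\alpha_j j},\qquad D_{ij}=b_{ij}-r_j .
$$
Thus $L$ is what A loses when the oracle is silent, and $D$ is what B gains. Both vanish at the positions $(\alpha_j,j)$, the other entries of $L$ are positive, and $V(q)=\min_i(Lq)_i$.

An \emph{oracle function} is a continuous, nondecreasing, concave $I:[0,\infty)\to[0,1]$ with $I(0)=0$ that is not identically zero. Its \emph{cost} $C(\theta)$ is the least $x$ with $I(x)=\theta$, and is $+\infty$ outside the range of $I$. The cost is convex, and paying more than $C(\theta)$ for $\theta$ is strictly dominated. A \emph{kink} is a point where the subdifferential $\partial C$ has more than one element.

\begin{Definition}\label{d-regular}
An oracle function is regular if its range is $[0,1]$ or a half-open interval $[0,\bar\theta)$, and on this range $C$ has a finite, continuous, strictly increasing derivative $c$.
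\end{Definition}

This includes $\min(1,\sqrt{kx})$, and every strictly increasing, strictly concave oracle function that is differentiable on $(0,\infty)$. We set $c=\infty$ outside the range. If the range is $[0,\bar\theta)$, then $C$, and hence $c$, tends to $\infty$ at $\bar\theta$. So $c:[0,1]\to[0,\infty]$ is always continuous, and it is positive on $(0,1]$. For $k>0$, the function $I(kx)$ is regular with the same range and marginal cost $c/k$.

We take A's strategy to be the vector $u\ge0$ with $\sum_iu_i\le1$, so that $\theta=1-\sum_iu_i$. This only forgets the strategy $p$ when $\theta=1$, where it is never used. The payoffs to A and B are
\begin{equation}\label{e-pay}
\sum_ja_{\alpha_jj}\,q_j-u^\top Lq-C(\theta)\qquad\text{and}\qquad (r+D^\top u)\cdot q .
\end{equation}
We identify a lottery over vectors $u$ with its mean, which gives B the same payoffs and is at least as good for A.

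Let $\BA(q)$ be the set of rows minimizing $(Lq)_i$, and $\BB(u)$ the set of columns maximizing $(r+D^\top u)_j$. Define
$$
E=\{(u,q):\ \supp u\subseteq\BA(q),\ \ \supp q\subseteq\BB(u)\}.
$$
The points of $E$ at a level $\theta<1$ are the equilibria of $M_\theta$. In particular those with $\theta=0$ are the equilibria of $G$. For points $e,e'$ of $E$ we write $\theta,\theta'$ for their levels and $v,v'$ for their values of information.

The set $E$ is the union, over nonempty sets $S$ of rows and $T$ of columns, of
$$
P(S,T)=\{(u,q):\ \supp u\subseteq S\subseteq\BA(q),\ \ \supp q\subseteq T\subseteq\BB(u)\}.
$$
Each $P(S,T)$ is the product of a polytope of vectors $u$, on which $\theta$ is affine, and a polytope of strategies $q$, on which $V$ is affine. Hence $E$ is compact.

The \emph{cell} of $q$, or of a profile $(u,q)$, is the pair $(S,T)=(\BA(q),\supp q)$. We have $V(q)=0$ exactly when all columns of $T$ have the same best response, and then $S$ consists of that row alone. A cell is \emph{square} if $|T|=|S|$. It is \emph{wide} if $|T|=|S|+1$ and $V(q)>0$. For $X\in\{L,D\}$, define
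$$
\Delta_X(S,T)=\det\begin{pmatrix}X_{ST}&\one\\ \one^\top&0\end{pmatrix}\ \text{(square cells)},\qquad
\Delta_X(S,T)=\det\begin{pmatrix}X_{ST}\\ \one^\top\end{pmatrix}\ \text{(wide cells)}.
$$

\begin{Definition}
The game $G$ is nondegenerate if the following hold.
\begin{enumerate}
\item[\rm(N1)] Every cell has $|S|\le|T|$.
\item[\rm(N2)] $\Delta_L$ and $\Delta_D$ are nonzero on every square or wide cell.
\item[\rm(N3)] The $r_j$ are distinct, and $|\BB(u)|\le|\supp u|+1$ for every strategy $u$, with $|\BB(u)|\le|\supp u|$ if $\theta=0$.
\end{enumerate}
Under {\rm(N2)}, the sign of a square or wide cell is $\eps(S,T)=\sgn\big(\Delta_L(S,T)\,\Delta_D(S,T)\big)$.
\end{Definition}

A cell with one row and one column has $\Delta_L=\Delta_D=-1$, so it is positive. Consequently $V>0$ on every negative cell.

\section{Fundamental Properties of the Equilibrium Set}

We first record the equilibrium conditions, which are Theorem 1 and Lemma 1 of \citet{young} in subdifferential form.

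\begin{Proposition}\label{p-eq}
Every Oracle Game has an equilibrium. Its equilibria are the points of $E$ with $v\in\partial C(\theta)$. For regular $I$ this condition reads
\begin{equation}\label{e-foc}
v\le c(\theta)\ \text{ if }\theta<1,\qquad\text{and}\qquad v\ge c(\theta)\ \text{ if }\theta>0 .
\end{equation}
\end{Proposition}

\begin{pf}
A payment above $\max L_{ij}$ is worse than no payment. The remaining strategies $u$ form a compact convex set, on which A's payoff in \eqref{e-pay} is continuous and concave. Kakutani's theorem gives existence.

For fixed $\theta$, the minimum of $u^\top Lq$ is $(1-\theta)V(q)$, and it is attained exactly when $\supp u\subseteq\BA(q)$. So $u$ is a best response if and only if this inclusion holds and $\theta$ maximizes $\theta V(q)-C(\theta)$. The condition for B is $\supp q\subseteq\BB(u)$.
\end{pf}

We will use two standard facts \citep{stengel}. In almost every bimatrix game, no mixed strategy has more pure best responses than the size of its support. Any game with this property has finitely many equilibria.

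\begin{Lemma}\label{l-generic}
Conditions {\rm(N1)} and {\rm(N2)} depend only on $L$ and $D$, and hold for almost every game. For each $D$, condition {\rm(N3)} holds for all $r$ outside finitely many affine hyperplanes.
\end{Lemma}

\begin{pf}
Fix the rows $\alpha_j$. The numbers $a_{\alpha_jj}$ and $r_j$, together with the \emph{free} entries $L_{ij},D_{ij}$ for $i\ne\alpha_j$, are linear coordinates on the corresponding games. Condition (N1) depends only on $L$ and follows from the first fact above.

For (N2), take a square or wide cell with $|T|\ge2$. Then $V>0$ on it, so every row of $X_{ST}$ has a free entry. Any two rows together have free entries in all columns. By Hall's theorem, the rows can be matched to distinct columns through free entries. The product of these entries, with one factor omitted in the square case, is a monomial occurring exactly once in the expansion of $\Delta_X$. So $\Delta_X$ is a nonzero polynomial in the free entries.

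For (N3), suppose $u$ has support $S$ and all columns of $T$ are best responses. Then $r_T=\beta\one-D_{ST}^\top u_S$ for some $\beta$. This confines $r_T$ to a subspace of dimension at most $|S|+1$, and to an affine subspace of dimension at most $|S|$ if $\sum_i u_i=1$. Each possible violation of (N3) therefore confines $r$ to a proper affine subspace.
\end{pf}

We next compare a square cell with its neighbors. Assume (N2), and let $q$ have the square cell $(S,T)$ and value $v$. Let $K_X$ be the matrix whose determinant is $\Delta_X(S,T)$, and write the last row of $K_X^{-1}$ as $(\pi^X,-\beta^X)$. Thus
$$
\sum_{i\in S}\pi^X_i=1,\qquad \sum_{i\in S}\pi_i^XX_{ij}=\beta^X\quad(j\in T).
$$
For $j\notin T$ put $\gamma_j^X=\beta^X-\sum_{i\in S}\pi_i^XX_{ij}$.

\begin{Lemma}\label{l-neighbor}
\begin{enumerate}[\rm(i)]
\item Let $i\in S$ and $|S|\ge2$. There is an affine family $q_w$ with $q_0=q$ which, for small $w>0$, has the wide cell $(S\setminus\{i\},T)$ and value $v-w\pi_i^L$. Moreover
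$$\sgn(\pi_i^L\pi_i^D)=\eps(S,T)\,\eps(S\setminus\{i\},T).$$
\item Let $j\notin T$, and exclude the case $T=\{j'\}$ with $\alpha_j=\alpha_{j'}$. There is an affine family $q_w$ with $q_0=q$ which, for small $w>0$, has the wide cell $(S,T\cup\{j\})$ and value $v-w\gamma_j^L$. Moreover
$$\sgn(\gamma_j^L\gamma_j^D)=\eps(S,T)\,\eps(S,T\cup\{j\}).$$
\end{enumerate}
\end{Lemma}

\begin{pf}
In (i), require $q_w$ to be supported on $T$ with sum $1$, and $Lq_w$ to equal $v_w$ on $S\setminus\{i\}$ and $v_w+w$ at $i$. In (ii), require $q_w$ to be supported on $T\cup\{j\}$ with sum $1$ and $j$th coordinate $w$, and $Lq_w$ to equal $v_w$ on $S$. Each system has matrix $K_L$, so it has one solution $(q_w,v_w)$, which is affine in $w$.

For small $w>0$ the strict inequalities satisfied by $q$ persist, so $q_w$ has the stated cell. The columns of that cell do not all share a best response, so the cell is wide. Averaging the row equations with weights $\pi^L$, and using $\beta^L=v$, gives the stated value $v_w$. Finally, Cramer's rule gives
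\begin{equation}\label{e-cramer}
\pi_i^X=\pm\frac{\Delta_X(S\setminus\{i\},T)}{\Delta_X(S,T)},\qquad
\gamma_j^X=\pm\frac{\Delta_X(S,T\cup\{j\})}{\Delta_X(S,T)},
\end{equation}
with signs that do not depend on $X$.
\end{pf}

\begin{Lemma}\label{l-structure}
Let $G$ be nondegenerate. The cell $(S,T)$ of any point of $E$ is square or wide, and $P(S,T)$ is a line segment of positive length. On a square segment, $q$ is constant and $\theta$ is strictly monotone. On a wide segment, $u$ is constant, $0<\theta<1$, and $v$ is strictly monotone. An interior point of one of these segments has the cell of that segment and lies on no other. The endpoints are:
\begin{enumerate}[\rm(i)]
\item the points with $\theta=0$, each lying on exactly one segment, which is square;
\item one point $e_1$ with $\theta=1$, which has $v=0$ and lies on exactly one segment, which is square and positive;
\item points with $0<\theta<1$, called corners, each joining exactly one square and one wide segment.
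\end{enumerate}
\end{Lemma}

\begin{pf}
At every point of $E$, (N1) and (N3) give
\begin{equation}\label{e-chain}
|\supp u|\le|\BA(q)|\le|\supp q|\le|\BB(u)|\le|\supp u|+1,
\end{equation}
and the first four terms are equal if $\theta=0$. Also, if $\supp u\subseteq\{i\}$, then two columns $j,j'$ with $\alpha_j=\alpha_{j'}=i$ cannot tie, because they pay $r_j\ne r_{j'}$. Hence the cell is square or wide.

\emph{Square cells.} Since $K_L$ is invertible, $q$ is constant on $P(S,T)$. Since $K_D$ is invertible, the vectors supported on $S$ that make the columns of $T$ tie form a line $u+t\pi^D$. The set $P(S,T)$ is cut from this line by requiring three kinds of quantity to be nonnegative: the level $\theta$, the coordinates $u_i$ for $i\in S$, and the amounts by which the columns $j\notin T$ pay less than those of $T$. Their derivatives in $t$ are $-1$, $\pi_i^D$ and $\gamma_j^D$.

By \eqref{e-chain}, at most one of these quantities vanishes at any point of $P(S,T)$. Its derivative is nonzero by Lemma \ref{l-neighbor}. (If $|S|=1$ then $\pi_i^D=1$, and a column excluded in part (ii) of that lemma cannot tie.) So $P(S,T)$ is a segment of positive length, and its endpoints are the points where one quantity vanishes.

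\emph{Wide cells.} Since $\Delta_D\neq0$, the vector $u$ is constant on $P(S,T)$. By \eqref{e-chain}, $\supp u=S$, $\BB(u)=T$ and $0<\theta<1$. Since $\Delta_L\ne0$, the vectors of sum $1$ supported on $T$ that make the rows of $S$ tie form a line parametrized by $v$. The set $P(S,T)$ is cut from it by $q_j\ge0$ for $j\in T$ and $(Lq)_i\ge v$ for $i\notin S$. These inequalities are all strict at the given point. So the segment has positive length, and they are strict throughout its interior. At an endpoint one of them is tight, and then the cell is square by (N1).

\emph{Incidence.} A square segment through $(u,q)$ must belong to the cell of $q$. A wide segment through it must belong to the pair $(\supp u,\BB(u))$. So there is at most one of each kind. No square segment passes through an interior point of a wide one. No wide segment passes through an interior point of a square one, or a point with $\theta=0$, since there $|\BB(u)|=|\supp u|$.

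If $\theta=1$, then $u=0$ and $q$ is the pure strategy maximizing $r_j$, which gives (ii). At any remaining endpoint of a square segment, either some $u_i=0$ with $|S|\ge2$, or some column $j\notin T$ ties. The points $(u,q_w)$ of Lemma \ref{l-neighbor} then lie in $E$, on a wide segment ending at $(u,q)$. Conversely, an endpoint of a wide segment has a square cell, so it is also an endpoint of a square segment.
\end{pf}

We now give each segment a direction. A positive square segment is directed toward increasing $\theta$, and a positive wide segment toward decreasing $v$. Negative segments get the opposite directions.

\begin{Lemma}\label{l-orient}
In a nondegenerate game, one segment enters each corner and one leaves it. Consequently, for every function $\chi:E\to\R$,
\begin{equation}\label{e-tele}
\sum_{\text{segments}}\big(\chi(\text{head})-\chi(\text{tail})\big)=\chi(e_1)-\sum_{e\in E:\ \theta=0}\eps(e)\chi(e),
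\end{equation}
where $\eps(e)$ is the sign of the cell of $e$.
\end{Lemma}

\begin{pf}
At a corner, let $\xi^X$ be $\pi_i^X$ or $\gamma_j^X$, according to which quantity vanishes there. Let $\eps_s$ and $\eps_w$ be the signs of the square and the wide segment. Moving away from the corner along the square segment requires $t\xi^D>0$ and changes $\theta$ by $-t$. So this segment leaves the corner if and only if $\eps_s\xi^D<0$. Moving away along the wide segment changes $v$ by $-w\xi^L$ with $w>0$. So this segment leaves if and only if $\eps_w\xi^L>0$.

By Lemma \ref{l-neighbor}, $\eps_s\xi^D$ and $\eps_w\xi^L$ have the same sign, so exactly one segment leaves. The corners therefore cancel on the left of \eqref{e-tele}. The point $e_1$ is a head. A point with $\theta=0$ is a tail if it is positive and a head if it is negative.
\end{pf}

\section{Main Results}

Our first criterion holds for degenerate games as well. For an interval $J$ containing $0$, let
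$$
E_J=\{e\in E:\ \theta\in J,\ \text{ and either }\theta=0\text{ or }v>0\}.
$$
If $I$ has range in $J$, then $E_J$ contains all equilibria of $\gi$, since $v\in\partial C(\theta)$ and $\theta>0$ imply $v\ge C(\theta)/\theta>0$.

\begin{Theorem}\label{t-family}
Let $I_0$ be a regular oracle function with range $J$. The following are equivalent.
\begin{enumerate}[\rm(a)]
\item $\gi$ has exactly one equilibrium for every regular $I$ with range in $J$.
\item $G$ has exactly one equilibrium, and so does $G\vert I_0(kx)$ for every $k>0$.
\item Any two distinct points of $E_J$ with $\theta\le\theta'$ satisfy either
$$\theta<\theta'\ \text{ and }\ v\ge v',\qquad\text{or}\qquad 0<\theta=\theta'<1\ \text{ and }\ v\ne v'.$$
\end{enumerate}
When these hold, the equilibrium in {\rm(b)} is continuous in $k$, with $\theta$ nondecreasing and $v$ nonincreasing. Moreover, there are finite sets $\Theta\subset(0,1)$ and $W\subset\R$ with the following property. If $I$ is any oracle function with range in $J$ whose cost has no kink in $\Theta$ and no linear piece with slope in $W$, then $\gi$ has exactly one equilibrium.
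\end{Theorem}

For $I_0=\min(1,\sqrt x)$ we have $J=[0,1]$, so this one family tests all regular oracles.

\medskip
\begin{pf}
(c) $\Rightarrow$ (a). An equilibrium exists by Proposition \ref{p-eq}. Suppose there are two. If $\theta<\theta'$, then \eqref{e-foc} gives $v\le c(\theta)<c(\theta')\le v'$. If $0<\theta=\theta'<1$, it gives $v=v'$. So neither alternative in (c) can hold.

(a) $\Rightarrow$ (b). Only the statement about $G$ needs proof. Take $I=\bar\theta(1-e^{-\delta x})$ with $\bar\theta=\sup J$. For small $\delta>0$ we have $c(0)>\max L_{ij}$, and then \eqref{e-foc} holds exactly when $\theta=0$.

(b) $\Rightarrow$ (c). Let $c_0$ be the marginal cost of $I_0$. For each $k\ge0$, exactly one point $e(k)\in E$ satisfies
\begin{equation}\label{e-k}
kv\le c_0(\theta)\ \text{ if }\theta<1,\qquad kv\ge c_0(\theta)\ \text{ if }\theta>0 .
\end{equation}
Here $e(0)$ is the equilibrium of $G$. The conditions are closed in $(k,e)$ and $E$ is compact, so $e(k)$ is continuous. The curve $e(k)$ lies in $E_J$ and covers it: take $k=0$ for a point with $\theta=0$, and $k=c_0(\theta)/v$ otherwise.

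Consider two distinct points of $E_J$ at the same level. If the level is $0$, both satisfy \eqref{e-k} for $k=0$. If it is $1$, both do so for all large $k$. If they have equal values, they also satisfy \eqref{e-k} for a common $k$. Each case contradicts (b), so the second alternative in (c) holds. It remains to prove the monotonicity of $\theta$ and $v$ along the curve.

We claim that
\begin{equation}\label{e-rect}
\text{two points of $E_J$ in the same set $P(S,T)$ have $\theta=\theta'$ or $v=v'$.}
\end{equation}
Suppose not. Since $P(S,T)$ is a product, we may interpolate $u$ and $q$ independently. So the image of $P(S,T)$ in the $(\theta,v)$ plane contains an open rectangle inside $J\times(0,\infty)$. For a suitable $k>0$ the continuous curve $kv=c_0(\theta)$ passes through its center, and so meets it in infinitely many points. This contradicts (b) and proves \eqref{e-rect}.

Now let $k<k'$, and suppose $e=e(k)$ and $e'=e(k')$ lie in the same $P(S,T)$. If $v=v'$ and $\theta>\theta'$, then \eqref{e-k} gives $kv\ge c_0(\theta)>c_0(\theta')\ge k'v$, which is impossible. If $\theta=\theta'$ and $v<v'$, then $0<\theta<1$ as shown above, and $kv=c_0(\theta)=k'v'$ is again impossible. By \eqref{e-rect}, therefore, $\theta\le\theta'$ and $v\ge v'$.

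There are finitely many sets $P(S,T)$, and they are closed. By continuity, for fixed $k$ and all $k'$ sufficiently near $k$ on either side, $e(k')$ lies in one of them together with $e(k)$. Thus $\theta$ and $-v$ are nondecreasing at every point of $[0,\infty)$, and hence on the whole interval. This proves (c) and the assertions about dependence on $k$.

For the last assertion, \eqref{e-rect} implies that on each set $E_J\cap P(S,T)$ either $\theta$ is constant or $v$ is constant. So there are finite sets $\Theta\subset(0,1)$ and $W$ such that every point of $E_J$ has $\theta\in\Theta\cup\{0,1\}$ or $v\in W$. Let $e\ne e'$ be equilibria of $\gi$ with $\theta\le\theta'$.

If $\theta<\theta'$, convexity of $C$ gives $v\le v'$, so $v=v'$ by (c). Then $C$ is linear with slope $v$ on $[\theta,\theta']$. Between $e$ and $e'$ the curve $e(k)$ has constant value $v$ and takes infinitely many levels, so $v\in W$.

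If $\theta=\theta'$, then $0<\theta<1$ and $v\ne v'$, so $C$ has a kink at $\theta$. Between $e$ and $e'$ the curve has constant level and takes infinitely many values, so $\theta\in\Theta$.
\end{pf}

In Example 1 it is the second alternative of (c) that fails. For nondegenerate games we can say more, beginning with a count for one given oracle.

\begin{Proposition}\label{p-count}
Let $G$ be nondegenerate and $I$ regular.
\begin{enumerate}[\rm(i)]
\item $\gi$ has finitely many equilibria. If none is a corner, their number is $1+2N^-$, where $N^-$ is the number with a negative cell. For all but finitely many $k>0$, no equilibrium of $G\vert I(kx)$ is a corner.
\item If some point of $E$ with $\theta<\sup I$ has a negative cell, then $G\vert I(kx)$ has at least three equilibria for all $k$ in a nonempty open interval.
\end{enumerate}
\end{Proposition}

\begin{pf}
(i) The function $h=c(\theta)-v$ is continuous from $E$ to $(-\infty,\infty]$, and $h(e_1)>0$. By \eqref{e-foc}, the equilibria are the points with $\theta=0$ and $h\ge0$, together with the zeros of $h$ with $0<\theta<1$. Along a directed segment of sign $\eps$, the function $\eps h$ is nondecreasing, and strictly increasing where finite. So each segment has at most one zero, and there are finitely many equilibria.

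Suppose no corner is a zero, and apply \eqref{e-tele} to the indicator $\chi$ of $\{h\ge0\}$. A segment with an interior zero contributes its sign. Any other segment contributes $0$. This includes a segment with a zero at level $0$, since $h>0$ on the rest of it. Hence the signs of all the equilibria sum to $1$, which is the stated formula. A given corner satisfies $kv=c(\theta)$ for at most one $k$.

(ii) The interior of the corresponding segment contains an interval on which $0<\theta<\sup I$ and $v>0$. There $c(\theta)/v$ is continuous and strictly monotone. So for all $k$ in an open interval, $G\vert I(kx)$ has an equilibrium with a negative cell. Discard finitely many $k$ and apply (i).
\end{pf}

\begin{Theorem}\label{t-sign}
Let $G$ be nondegenerate and $0<\bar\theta\le1$. The following are equivalent.
\begin{enumerate}[\rm(a)]
\item $\gi$ has exactly one equilibrium for every regular $I$ with $\sup I\le\bar\theta$.
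\item $\Delta_L\Delta_D>0$ on the cell of every equilibrium of every $M_\theta$ with $\theta<\bar\theta$.
\item Outside a finite set of levels in $[0,\bar\theta)$, the cross section $M_\theta$ has exactly one equilibrium, and its value of information is nonincreasing in $\theta$.
\end{enumerate}
\end{Theorem}

\begin{pf}
Call a level $\theta^*\in(0,1)$ \emph{ordinary} if it contains no corner. All points of $E$ at such a level are interior to square segments. Applying \eqref{e-tele} to the indicator of $\{\theta>\theta^*\}$ gives
\begin{equation}\label{e-level}
\sum_{e\in E:\ \theta=\theta^*}\eps(e)=1 .
\end{equation}

(a) $\Rightarrow$ (b). Apply Proposition \ref{p-count}(ii) to $I=\bar\theta(1-e^{-x})$.

(b) $\Rightarrow$ (a) and (c). Every segment meeting $\{\theta<\bar\theta\}$ is positive. Along it $\theta$ is nondecreasing, $v$ is nonincreasing, and $\theta-v$ is strictly increasing. Let $\theta^*<\bar\theta$ be ordinary. By \eqref{e-level} there is exactly one point $e^*$ at this level.

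Start at any point of $E$ with $\theta\le\theta^*$ and follow the directions. No segment is repeated, and by Lemma \ref{l-orient} the walk cannot stop below level $\theta^*$. So it reaches $e^*$. Since only one segment enters each corner, all points with $\theta\le\theta^*$ lie on a single directed path.

We may take $\theta^*$ arbitrarily close to $\bar\theta$. Hence, below level $\bar\theta$, the inequality $\theta<\theta'$ implies $v\ge v'$, and two distinct points at the same level lie on one wide segment. This gives (c). It also gives condition (c) of Theorem \ref{t-family} for $J=[0,\bar\theta)$. If $\bar\theta=1$ it gives that condition for $J=[0,1]$ too, because $e_1\notin E_J$. Statement (a) follows.

(c) $\Rightarrow$ (b). A square segment meeting $\{\theta<\bar\theta\}$ crosses an ordinary level that has only one equilibrium. It is therefore positive, by \eqref{e-level}. Now take a wide segment at a level $\theta<\bar\theta$. The square segment entering its tail covers the levels just below $\theta$, and the one leaving its head covers the levels just above. If the wide segment were negative, $v$ would be larger just above $\theta$ than just below it, contrary to (c).
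\end{pf}

\noindent\textbf{Remark:} There are finitely many nodes, so for nondegenerate games and regular oracles the implication (c) $\Rightarrow$ (a) contains Theorem 2 of \citet{young}. It also covers games which that theorem does not. Consider the zero-sum game in which B's payoffs have rows $(1,8)$, $(3,4)$, $(9,0)$. It is nondegenerate, and $D=L$, so (b) holds. Yet in $M_{1/2}$ the second row is in equilibrium with every $q$ having $\frac25\le q_1\le\frac23$. This level is not a node, since neither column is dominated near it.

\medskip
We finally remove all reference to equilibria from the criterion. For $z\in\R^n$, let $G^z$ be the game in which B receives $b_{ij}+z_j$. Thus $z_j$ is a fixed bonus or cost attached to action $j$. This change replaces $r$ by $r+z$, and leaves $L$, $D$ and the cells as they were.

\begin{Definition}
A game is coherent if it satisfies {\rm(N1)} and $\Delta_L\Delta_D>0$ on every square or wide cell.
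\end{Definition}

\begin{Theorem}\label{t-coherent}
Let $G$ satisfy {\rm(N1)} and {\rm(N2)}.
\begin{enumerate}[\rm(i)]
\item If $G$ is coherent, then $G^z\vert I$ has exactly one equilibrium for every regular $I$ and every $z$ for which {\rm(N3)} holds. This includes all $z$ outside finitely many affine hyperplanes.
\item If $G$ is not coherent, then for every regular $I$ there is a nonempty open set of vectors $z$, for each of which $G^z\vert I(kx)$ has at least three equilibria for all $k$ in a nonempty open interval.
\end{enumerate}
\end{Theorem}

\begin{pf}
Part (i) follows from Theorem \ref{t-sign} and Lemma \ref{l-generic}. For (ii), let $q$ have a negative cell $(S,T)$. Consider the linear map
$$
(u,\beta,y)\ \longmapsto\ \beta\one-D^\top u-y\ \in\R^n,
$$
where $u$ is supported on $S$, $\beta\in\R$, and $y$ vanishes on $T$. By (N2), the rows of $D_{ST}$ together with $\one^\top$ span $\R^T$. So the map is onto, and hence open.

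Restrict it to the nonempty open set where $u_i>0$ for $i\in S$, $y_j>0$ for $j\notin T$, and $0<1-\sum_iu_i<\sup I$. Remove the hyperplanes of Lemma \ref{l-generic} from the image. What remains is open and nonempty. If $r+z$ belongs to it, then $G^z$ is nondegenerate and the corresponding $u$ has $\BB(u)=T$. Thus $(u,q)$ lies in the set $E$ of $G^z$ and has a negative cell, and Proposition \ref{p-count}(ii) applies.
\end{pf}

\section{Games with Opposed Interests}

Coherence says how closely B's gains from silence must follow A's losses. We evaluate it in three classes.

\medskip\noindent\emph{Zero-sum games.} Here $D=L$, so (N1) and (N2) imply coherence. Every nondegenerate zero-sum game therefore has exactly one equilibrium for every regular oracle.

\medskip\noindent\emph{Two actions for the buyer.} Let $m=2$, with each row a best response to some column. Let $\ell_j$ and $d_j$ be the entries of column $j$ of $L$ and $D$ outside row $\alpha_j$.

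\begin{Proposition}
Such a game is coherent if and only if every $d_j$ is positive, and $(\ell_j-\ell_{j'})(d_j-d_{j'})>0$ whenever $j\ne j'$ and $\alpha_j=\alpha_{j'}$.
\end{Proposition}

\begin{pf}
Condition (N1) holds because best responses to pure strategies are unique. Write $x$ for $\ell$ or $d$. We list the square and wide cells with more than one column, and their determinants up to signs independent of $x$. Two columns with $\alpha_j\ne\alpha_{j'}$ give two wide cells, with determinants $x_j$ and $x_{j'}$, and one square cell, with determinant $x_j+x_{j'}$. Three columns with $\alpha_j=\alpha_{j'}\ne\alpha_{j''}$ give one wide cell, with determinant $x_{j''}(x_j-x_{j'})$. Since every $\ell_j$ is positive, comparing signs gives the claim.
\end{pf}

In words, being seen must always hurt B, and the players must rank the stakes in the same order among actions that call for the same response.

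\medskip\noindent\emph{Diagonal games.} For $x\in\{\ell,d\}$ and $j\in T$, put
$$
f_x(T,j)=\frac1{x_j}+\sum_{i\in T\setminus\{j\}}\Big(\frac1{x_i}-\frac1{x_j}\Big).
$$

\begin{Proposition}\label{p-diag}
A diagonal game is coherent if and only if $f_\ell(T,j)f_d(T,j)>0$ whenever $|T|\ge2$ and $j\in T$.
\end{Proposition}

\begin{pf}
The cells are all pairs $\emptyset\ne S\subseteq T$, so (N1) holds. The matrix $X$ has entries $x_j$ off the diagonal and $0$ on it. Subtracting multiples of the border column gives
$$
\Delta_X(T,T)=(-1)^{|T|}\prod_{i\in T}x_i\sum_{i\in T}\frac1{x_i},
$$
so all square cells are positive. The equations $x_j(1-\pi_j^X)=\beta^X$ and $\sum_j\pi_j^X=1$ give $\pi_j^X=f_x(T,j)/\sum_{i\in T}x_i^{-1}$. Now apply \eqref{e-cramer} to the wide cells $(T\setminus\{j\},T)$; that identity needs only $\Delta_X(T,T)\ne0$.
\end{pf}

The condition always holds when $|T|=2$. For $\ell=(1,2,4)$ the only negative term is $f_\ell(\{1,2,3\},1)$, and coherence reduces to $1/d_1>1/d_2+1/d_3$. This holds for $d=(1,2,4)$ and fails in Example 2.

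\section{Multiple Equilibria}

We now show how far uniqueness can fail when the value of information is not monotone. The construction uses a parametric linear program with exponentially many breakpoints, as studied by \citet{murty} and used for rank-1 games by \citet{adsul}. The program we use comes from the tent map expansion of a parabola, as in \citet{yarotsky}.

\begin{Theorem}\label{t-many}
For every regular $I$ and every $N\ge1$ there is a $(3N+4)\times(N+2)$ game $G$ such that $G$ and all but finitely many cross sections have exactly one equilibrium, while $\gi$ has at least $2^N$ equilibria with distinct payments.
\end{Theorem}

\begin{pf}
\emph{Step 1: a linear program.} For $y=(y_0,\dots,y_N)\in\R^{N+1}$, let $F$ consist of the $2N+2$ affine functions
$$
0,\qquad y_N,\qquad 2y_{i-1}-y_i,\qquad 2-2y_{i-1}-y_i\qquad(1\le i\le N).
$$
Let $\psi=\min_{\varphi\in F}\varphi\le0$ and $\tau(x)=\min(2x,2-2x)$. Then $\psi(y)=0$ means that $y_N\ge0$ and $y_i\le\tau(y_{i-1})$ for $1\le i\le N$. On this set we maximize
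$$
H_t(y)=ty_0+\sum_{i=1}^N4^{-i}y_i .
$$
Put $\omega(x)=x(1-x)$. The function $x+\omega(x)$ is strictly increasing for $x\le1$, and $\tau(x)+\omega(\tau(x))=4\omega(x)$ for all real $x$. Since $\tau\le1$, a feasible $y$ satisfies $y_i+\omega(y_i)\le4\omega(y_{i-1})$, with equality exactly when $y_i=\tau(y_{i-1})$. Multiplying by $4^{-i}$, summing, and using $0\le y_N\le1$, we get
$$
H_t(y)\le ty_0+\omega(y_0)-4^{-N}\omega(y_N)\le ty_0+\omega(y_0).
$$
Let $t_k=2^{1-N}k-1$ for $k=0,\dots,2^N$. For $t=t_k$ the right side is maximal only at $y_0=k/2^N$. The orbit $y^k$ of this point under $\tau$ lies in $[0,1]^{N+1}$. Each step halves the denominator and preserves the parity of the numerator, so $y^k_N=k\bmod2$. Equality therefore holds throughout, and $y^k$ is the unique maximizer.

By linear programming duality there are $\lambda_\varphi\ge0$ such that $H_{t_k}+\sum_\varphi\lambda_\varphi\varphi$ is identically $H_{t_k}(y^k)$. Hence $H_{t_k}\le H_{t_k}(y^k)-\psi\sum_\varphi\lambda_\varphi$ everywhere. Fix $\kappa>0$ with $\kappa\sum_\varphi\lambda_\varphi<1$ for every $k$. Then $y^k$ is the unique maximizer of $\psi+\kappa H_{t_k}$ on $\R^{N+1}$.

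\emph{Step 2: the payoffs of A.} Fix $\theta^*\in(0,\sup I)$ and a simplex $\Sigma\subset\R^{N+1}$ with the cube $[0,1]^{N+1}$ in its interior. The $N+2$ vertices of $\Sigma$ are B's actions. Barycentric coordinates identify strategies $q$ with points $y\in\Sigma$, and row vectors with affine functions on $\Sigma$. Let
$$
U(y)=c(\theta^*)+\eta\left(y_N-\tfrac12\right).
$$
The rows of $L$ are the functions $U+\eta\varphi$ for $\varphi\in F$, and the functions $\Lambda(1-q_j)$, one for each column $j$. Choose $\eta>0$ so small that the rows of the first kind are positive on $\Sigma$. Choose $\Lambda$ so large that those of the second kind exceed $U$ on the cube.

Column $j$ then has exactly one zero, in the row $\Lambda(1-q_j)$. We call this row $\alpha_j$, and these rows are distinct. Put $a_{ij}=-L_{ij}$. Then $V\le U+\eta\psi$ on $\Sigma$, with equality on the cube.

\emph{Step 3: the payoffs of B.} For vectors $g,r\in\R^{N+2}$, let $\tilde g_{\alpha_j}=g_j$, and let $\tilde g_i=0$ for the other rows. Put
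$$
D_{ij}=L_{ij}+g_j-\tilde g_i,\qquad b_{ij}=D_{ij}+r_j .
$$
Since $D_{\alpha_jj}=0$, this agrees with our earlier notation. For $\theta<1$ let $s=1/(1-\theta)$. By \eqref{e-pay}, $M_\theta$ has the same best responses as the zero-sum game in which B receives $p^\top Lq+(g+sr)\cdot q$. Its equilibria therefore form a nonempty convex set, and B's equilibrium strategies are the maximizers of $V(q)+(g+sr)\cdot q$.

Let $s^*=1/(1-\theta^*)$. For $\rho>0$, define $g$ and $r$ by
$$
g\cdot q=-U(y)+\eta\kappa H_{-\rho s^*}(y),\qquad r\cdot q=\eta\kappa\rho\,y_0 .
$$
Then $V(q)+(g+sr)\cdot q\le\eta\big(\psi+\kappa H_{\rho(s-s^*)}\big)$, with equality on the cube. Let $\theta_k$ be the level at which $s=s^*+t_k/\rho$. Take $\rho$ so large that every $\theta_k$ lies in $(0,\sup I)$ and $|c(\theta_k)-c(\theta^*)|<\eta/2$.

By Step 1, B's only equilibrium strategy at level $\theta_k$ is $y^k$. Its value is $U(y^k)=c(\theta^*)-(-1)^k\eta/2$. So $v-c(\theta)$ is negative at the levels $\theta_k$ with $k$ even, and positive at those with $k$ odd.

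\emph{Step 4: uniqueness in the cross sections.} Perturb the positive entries of $L$ so that (N1) holds, and define $D$ by the same formula. Then move $r$ off the hyperplanes of Lemma \ref{l-generic}. If the perturbations are small, all maximizers at level $\theta_k$ stay near $y^k$, so the signs found in Step 3 persist.

The line $s\mapsto sr$ is off each hyperplane at $s=1$, so it meets each at most once. The best responses in $M_\theta$ are those of the game with data $(L,D,sr)$ at level $0$. So for $\theta=0$, and for all but finitely many other levels, no mixed strategy in $M_\theta$ has more best responses than the size of its support. At these levels the equilibrium set is finite and convex, and hence a single point.

\emph{Step 5: counting.} The part of $E$ with $\theta_k\le\theta\le\theta_{k+1}$ is compact, and it maps onto this interval with convex fibers. It is therefore connected. The continuous function $v-c(\theta)$ has opposite signs on the two end fibers, so it vanishes at some level strictly between them. By Proposition \ref{p-eq} this point is an equilibrium of $\gi$. There are $2^N$ such intervals.
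\end{pf}

\section{Conclusion}

When the buyer has one best response to each action, uniqueness for all regular oracles is decided by the game without an oracle and a single family of cost curves. In nondegenerate games it is decided by a comparison of two matrices: what the buyer loses from the oracle's silence, and what the opponent gains from it. If their determinants agree in sign on all square and wide cells, every regular oracle gives one equilibrium. If they disagree on even one, suitable bonuses for the opponent and a suitable price give at least three.

The determinant criteria require nondegeneracy. For degenerate games Theorem \ref{t-family} remains exact, but we have not expressed it as a sign condition on the payoffs. It would also be of interest to know whether a similar test exists for the noisy signals of \citet{solan}, where the best response to a signal depends on the opponent's mixed strategy.

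\end{document}
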